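# Gaussian Inference in Adaptive Generalized Linear Models at Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariates of a generalized linear model are chosen adaptively, maximum likelihood has two biases. One comes from feedback in the data collection and the other from the curvature of the link. Existing corrections for feedback need a linear model or the sampling probabilities. Confidence sets that need neither are a factor $\sqrt d$ too wide for a single coefficient in dimension $d$. We remove both biases with one randomized pass over the data in reverse order. For logistic regression under an unknown policy that explores, the resulting estimator is close in total variation to a Gaussian centered at the true parameter, with known covariance. It needs only $d\,\mathrm{polylog}(n)$ rounds of exploration, and these rounds need not be identified. An averaged version attains the parametric rate for every linear functional, with no logarithmic loss.

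## 1 Introduction

Suppose that we observe $n$ pairs $(x_t,y_t)$, with covariates $x_t\in\mathbb R^d$ and responses drawn from a canonical generalized linear model (GLM):

$$y_t\sim P_{\langle x_t,\theta\rangle},\qquad P_r(dy)=e^{ry-A(r)}\,\nu(dy).\tag{1}$$

Logistic regression is the case where $\nu$ is counting measure on $\{0,1\}$. We allow each covariate to depend on all earlier responses. This happens in several common settings.

1. **Contextual bandits.** A recommender chooses items using the clicks it has seen.
2. **Preference data.** A leaderboard chooses which pair to compare using its current ratings.
3. **Binary time series.** The present state of a network is the covariate for its next state.

Consider an analyst who receives such data, does not know the policy, and wants a confidence interval for one coefficient. Take $\|x_t\|^2\asymp d$ and a well-conditioned design, so that the parametric width is $n^{-1/2}$.

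Confidence ellipsoids valid under every policy give width $\sqrt{d\log n/n}$ [Faury et al., 2020; Lee et al., 2024]. Online debiasing can do better in the linear model [Deshpande et al., 2018]. One could apply it to a GLM after linearizing at a pilot estimate, but the Taylor remainder is of order $d/n$, which is negligible only when $n\gg d^2$. That barrier appears even without adaptivity [Jun et al., 2021; Mason et al., 2022]. For independent samples, the jackknife lowers it to $d^{3/2}$ [Lin et al., 2024]. This leaves the following question.

> Under an unknown adaptive policy that explores, does a GLM admit inference at the parametric rate when $n$ is nearly linear in $d$?

We show that it does. Our contributions are as follows.

- **An exactly Gaussian recursion.** We give a randomized gradient step that uses one observation and preserves $\mathsf N(\theta,I/\lambda)$, although $\theta$ is unknown. In reverse order, the steps preserve this law under every adaptive policy.
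- **Forgetting.** We prove that the recursion forgets its initial mean under a condition that can be checked from the covariates. The result holds for every response sequence. It yields an estimator that is Gaussian in total variation, jointly in all $d$ coordinates.
- **Sample size and variance.** The condition holds once the policy has explored for $d\,\mathrm{polylog}(n)$ rounds. Averaging the iterates gives the Cramér–Rao variance of the exploratory rounds up to a constant, when the logits are bounded by a constant.

Section 2 states the results, Section 3 discusses related work, and Section 4 gives examples. The proofs are in Appendix A.

## 2 Main results: reverse resampling

Let $\mathcal F_{t-1}\subset\mathcal G_t\subset\mathcal F_t$ be $\sigma$-fields. The covariate $x_t$ is $\mathcal G_t$-measurable. The response $y_t$ is $\mathcal F_t$-measurable and has law (1) given $\mathcal G_t$. Covariates may be zero, so the setup includes optional stopping. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote absolute constants that may change between lines.

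Until Section 2.4 we make the following assumption.

**Assumption 1.** There are $0<a\le b$ with $a\le A''(r)\le b$ for all $r\in\mathbb R$. We write $\kappa=b/a$.

### 2.1 A step that preserves the Gaussian law

Fix $\lambda>0$. Given a state $z_t\in\mathbb R^d$, we add the observation to it and then subtract a resampled response:

$$
\begin{aligned}
s_t&=z_t+y_tx_t/\lambda,\\
Y_t&\sim\text{the law proportional to }\exp\Big(y\langle x_t,s_t\rangle-\frac{y^2\|x_t\|^2}{2\lambda}\Big)\nu(dy),\\
z_{t-1}&=s_t-Y_tx_t/\lambda .
\end{aligned}\tag{2}
$$

A *pass* applies (2) for $t=n,\dots,1$, with fresh randomness at each step. The *oracle pass* starts from $z_n\sim\mathsf N(\theta,I/\lambda)$, drawn independently of the data.

**Lemma 1 (Invariance).** In the oracle pass, for every $(\mathcal F_t)$-stopping time $T\le n$, the state $z_T$ has law $\mathsf N(\theta,I/\lambda)$ and is independent of $\mathcal F_T$.

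The order matters. In a forward pass, the policy could correlate the next covariate with the current state.

### 2.2 Gaussian and averaged estimators

The oracle pass cannot be run, since its starting point depends on $\theta$. We start at mean zero and show that the difference is forgotten. Fix $\delta\in(0,1/2)$ and an integer

$$K\ge C_0\log\big(nd\,(2+\sqrt\lambda\|\theta\|)/\delta\big),\tag{3}$$

where $C_0$ is a large absolute constant. Any crude bound on $\|\theta\|$ suffices to choose $K$. Put $N=\lceil18\kappa K\rceil$.

We cut time into blocks. Let $T_0=0$, and let $T_j$ be the first $t>T_{j-1}$ at which

$$M_t=\Big(I-\frac b\lambda x_tx_t^{\mathsf T}\Big)\cdots\Big(I-\frac b\lambda x_{T_{j-1}+1}x_{T_{j-1}+1}^{\mathsf T}\Big)\tag{4}$$

has norm at most $1/2$. If there is no such $t\le n$, set $T_j=\infty$.

**Definition 1 (Regular design).** The design is *regular* if $T_{2N}\le n$ and, for every $t$,

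$$\frac{bK}{\lambda}\|x_t\|^2+\frac{b^2}{\lambda^2}\sum_{i\le n}\langle x_i,x_t\rangle^2\le\frac{c_0}{\kappa^2K^6}.\tag{5}$$

Here $c_0$ is a small absolute constant. We write $\delta_0$ for the probability that the design is not regular.

> **Algorithm 1 (Reverse resampling).**
>
> *Input:* the data, $\lambda$ and $K$.
>
> 1. Draw $z_n\sim\mathsf N(0,I/\lambda)$ and $\xi\sim\mathsf N(0,I)$ independently.
> 2. Apply (2) for $t=n,\dots,1$.
>
> *Output:*
> $$\hat\theta=z_0+\frac{\xi}{\sqrt{K\lambda}},\qquad \bar\theta=\frac1N\sum_{j=1}^N z_{T_j\wedge n}+\frac{\xi}{\sqrt{K\lambda}}.$$

Computing $\hat\theta$ takes $O(nd)$ operations and $n$ scalar draws. The times $T_j$ needed for $\bar\theta$ take polynomial time to find.

**Theorem 2 (Gaussian law).** Under Assumption 1, for every policy,

$$d_{\rm TV}\Big(\mathrm{Law}(\hat\theta),\ \mathsf N\big(\theta,\tfrac{1+1/K}{\lambda}I\big)\Big)\le\delta+\delta_0 .$$

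In particular, for a unit vector $v$, the interval

$$\langle v,\hat\theta\rangle\pm\Phi^{-1}(1-\alpha/2)\sqrt{(1+1/K)/\lambda}$$

has coverage within $\delta+\delta_0$ of $1-\alpha$, where $\Phi$ is the standard normal distribution function. The same error bound applies to any procedure designed for a Gaussian mean, including simultaneous intervals and multiple tests.

Averaging reduces the variance by a factor of order $K$.

**Theorem 3 (Variance after averaging).** Under Assumption 1, the law of $\bar\theta$ is within total variation $\delta+\delta_0$ of a law with mean exactly $\theta$ and covariance at most

$$\frac C\lambda\Big(\frac1K+\sqrt{\delta_0}\Big)I .$$

### 2.3 Exploration implies regularity

Suppose that $\|x_t\|\le R$. Let $\gamma_t\ge0$ be $\mathcal F_{t-1}$-measurable with $\sum_t\gamma_t\ge\Gamma$, and let $\chi\ge1$. The numbers $R,\Gamma,\chi$ are all that the analyst needs to know about the policy. We consider two conditions.

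- **(E1)** $\mathbb E[x_tx_t^{\mathsf T}\mid\mathcal F_{t-1}]\succeq\gamma_tI$ for all $t$, and $\big\|\sum_tx_tx_t^{\mathsf T}\big\|\le\chi\Gamma$.
- **(E2)** There are events $E_t\in\mathcal G_t$, not necessarily observed, such that
$$\gamma_tI\preceq\mathbb E[x_tx_t^{\mathsf T}\mathbf 1_{E_t}\mid\mathcal F_{t-1}]\preceq\chi\gamma_tI .$$

Under (E2) the policy is arbitrary outside $E_t$, and the Gram matrix may be badly conditioned. In this case we first *screen* the data, in forward order and without reading the responses.

Before round $t$, let $S$ be the Gram matrix of the points kept so far. Let $M$ be the product (4) over the kept points of the unfinished block, with $M=I$ if there are none. Define

$$\rho_t=\frac{(MM^{\mathsf T})^K}{\operatorname{Tr}(MM^{\mathsf T})^K},\qquad \rho_t'=\frac{e^{S/R^2}}{\operatorname{Tr}e^{S/R^2}}.\tag{6}$$

Keep $x_t$ if $2\chi\langle x_t,\rho_tx_t\rangle\ge\langle x_t,\rho'_tx_t\rangle$ and fewer than $2N$ blocks are complete. Otherwise replace it by zero.

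**Proposition 4.** Suppose that

$$\lambda=\frac{a\Gamma}{500K},\qquad \Gamma\ge C\chi\kappa^4K^8R^2\tag{7}$$

for a sufficiently large $C$. Under (E1), the design is regular with probability at least $1-e^{-K}$. Under (E2), the same is true of the screened design.

The proof uses the bounds on $\sum_t\gamma_t$ and on the Gram matrix only pathwise. If they fail with some probability, that probability is added to $\delta_0$.

### 2.4 Logistic regression

The logistic model violates Assumption 1, because $A''$ vanishes at infinity. When the logits are bounded, we can change the model outside their range at negligible cost.

Let $\nu$ be a finite measure on $[0,1]$ that is not a point mass. Suppose that $|\langle x_t,\theta\rangle|\le B$ for all $t$, and take $K\ge B+1$ satisfying (3). Set

$$a=\min_{|r|\le B+1}A''(r),\qquad b=3K^2,\qquad \tau=\frac K{B+1/2}.$$

For logistic regression, $a\ge e^{-B}/11$. Let $\nu_1$ be the sum of a unit mass at zero and the measure $e^{-K-\tau B^2/2}\,\mathsf N(0,\tau)$. We run Algorithm 1 on the observed data with the convolution $\nu*\nu_1$ in place of $\nu$. In the logistic case, each $Y_t$ is then drawn from a mixture of two atoms and two Gaussians.

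**Corollary 5.** Assume (E1), or assume (E2) and screen the data. Let $\lambda=a\Gamma/(500K)$ and suppose that

$$\Gamma\ge C\chi\,a^{-4}K^{16}R^2 .$$

Then the following hold.

1. The law of $\hat\theta$ is within total variation $3\delta$ of $\mathsf N\big(\theta,\frac{500(K+1)}{a\Gamma}I\big)$.
2. The law of $\bar\theta$ is within total variation $3\delta$ of a law with mean $\theta$ and covariance at most $\frac{C}{a\Gamma}I$.

If the bound on the logits fails with some probability, that probability is added to $3\delta$.

For $R^2\asymp d$, $\gamma_t\asymp1$ and bounded $B,\chi$, the requirement is $n\ge d\,\mathrm{polylog}(n/\delta)$. This is optimal up to logarithms, since fewer than $d$ covariates cannot span $\mathbb R^d$. Independent isotropic covariates are a special case, and their Fisher information is of order $\Gamma I$. The covariance in part 2 therefore matches the Cramér–Rao bound up to a constant.

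The logarithmic exponent is large and we have not optimized it. We also do not know whether the upper bounds involving $\chi$ can be removed from (E1) and (E2).

## 3 Related work

Lai and Wei [1982] proved asymptotic normality of least squares under adaptive designs whose Gram matrix stabilizes. Chen et al. [1999] proved consistency for adaptive GLMs. Without restrictions on the policy, the error in one coordinate can exceed its fixed-design value by a factor $\sqrt d$, even in the linear model [Khamaru et al., 2025]. Some condition on the design is therefore necessary.

The closest work for linear models is Deshpande et al. [2018]. They debias by an implicit gradient pass in reverse order, and they control the bias through a product like (4) under a conditional exploration bound. We use the reverse order, the product and that form of exploration bound. For Gaussian responses, the conditional mean of (2) is their update. Deshpande et al. [2023] treat sparse linear models. Jain et al. [2021] use reverse-order gradient steps to identify nonlinear dynamical systems, with guarantees in Frobenius norm.

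When the sampling probabilities are known, reweighting gives asymptotic normality beyond the linear model [Hadad et al., 2021; Zhang et al., 2021; Lin et al., 2025]. We do not use those probabilities. The confidence sets of Faury et al. [2020] and Lee et al. [2024] need no exploration, and they pay the factor $\sqrt d$ that we remove.

For fixed designs, Jun et al. [2021] obtain logistic intervals of parametric width after a burn-in of order $d^2$. Mason et al. [2022] ask whether this cost is intrinsic, and conjecture that bias correction may lower it to $d^{4/3}$. Sur and Candès [2019] reach $n\asymp d$ for independent Gaussian covariates. None of these results allows feedback.

The conditional law in (2) appears, with the roles of parameter and covariate exchanged, in the work of Stefanski and Carroll [1987] on measurement error. The Urnings system of Bolsinova et al. [2022] is a randomized rating rule with a known invariant law for paired comparisons. It corrects for adaptive matching by using the matching probabilities. Composing random maps backwards to obtain an exact law is also the principle behind coupling from the past [Propp and Wilson, 1996].

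Two further ingredients have earlier sources. Inequality (13) below is the energy relation for the least-mean-squares filter [Hassibi et al., 1996]. The screening rule balances two spectral potentials, as in Batson et al. [2012].

## 4 Examples

In both examples the logits are bounded by a constant and $\delta=(nd)^{-2}$.

### 4.1 Bandits and preference data

Suppose that $\|x_t\|^2\le Cd$. In each round, with probability $\gamma$, a bandit draws its feature vector from a law with second moment $I$. Otherwise it follows an arbitrary rule. Then (E2) holds with $\chi=1$ and $\Gamma=n\gamma$.

Once $n\gamma\ge d\,\mathrm{polylog}(n)$, Corollary 5 gives Gaussian intervals of width $O(\sqrt{\log n/(n\gamma)})$ in every unit direction. The log of the experiment need not record the rule, the exploration law or the exploratory rounds.

For Bradley–Terry comparisons among $d$ items, work on the sum-zero subspace, with $x_t$ a difference of two basis vectors. If each pair is uniformly random with probability $\gamma$, then $R^2=2$ and $\Gamma=2n\gamma/(d-1)$. Polylogarithmically many random comparisons per item thus give jointly Gaussian score estimates, however the other matches are scheduled.

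### 4.2 Binary autoregression

Let $X_0,\dots,X_{2n}\in\{\pm1\}^d$. Given the past, the coordinates of $X_k$ are independent, and the log-odds that $X_{k,i}=1$ equal $\langle\theta_i,X_{k-1}\rangle$. For row $i$, take $x_t=X_{2t-1}$ and $y_t=(1+X_{2t,i})/2$.

Bounded logits along the trajectory give $\mathbb E[x_tx_t^{\mathsf T}\mid X_0,\dots,X_{2t-2}]\succeq cI$. If also $\|n^{-1}\sum_tx_tx_t^{\mathsf T}\|=O(1)$, then (E1) holds with bounded $\chi$.

For $n\ge d\,\mathrm{polylog}(n)$, a union bound shows that all $d^2$ couplings are estimated within $O(\log n/\sqrt n)$. In particular, dense couplings $\pm d^{-1/2}$ are recovered exactly. A bound of order $\sqrt{d/n}$ on the Euclidean error of each row would need $n\gtrsim d^2$ for this conclusion. We assume neither sparsity nor a bound on the mixing time.

## A Proofs of main results

In Sections A.1–A.3 we rescale:

$$x\mapsto\sqrt{b/\lambda}\,x,\qquad y\mapsto y/\sqrt b,\qquad (\theta,z)\mapsto\sqrt\lambda\,(\theta,z).$$

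This preserves the forms of (1) and (2), and gives $\lambda=b=1$ and $1/\kappa\le A''\le1$. Define

$$J(w)=K\|w\|^2+\sum_{i\le n}\langle x_i,w\rangle^2,\qquad J_0=c_0\kappa^{-2}K^{-6}.$$

Condition (5) says that $J(x_t)\le J_0$ for all $t$. In these three sections, the constants $c,C$ do not depend on $c_0$. By (3) we may assume $K\ge64$.

### A.1 Proof of Lemma 1

We use backward induction on $t$. The claim holds at $t=n$. Suppose it holds at $t$, and condition on $\mathcal G_t$. Then $z_t\sim\mathsf N(\theta,I)$ and $y_t\sim P_{\langle x_t,\theta\rangle}$ are independent. The density of $(s_t,y_t)$ with respect to $ds\,\nu(dy)$ is proportional to

$$e^{-\|s-yx_t-\theta\|^2/2+y\langle x_t,\theta\rangle}=e^{-\|s-\theta\|^2/2}\;e^{y\langle x_t,s\rangle-y^2\|x_t\|^2/2}.$$

Thus $Y_t$ is drawn from the conditional law of $y_t$ given $s_t$, and $(s_t,Y_t)$ has the same law as $(s_t,y_t)$. It follows that $z_{t-1}=s_t-Y_tx_t$ has the law of $s_t-y_tx_t=z_t$.

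This holds conditionally on $\mathcal G_t\supset\mathcal F_{t-1}$, which completes the induction. For a stopping time, sum over the events $\{T=t\}\in\mathcal F_t$. ∎

### A.2 Forgetting on a fixed data set

In this section the data are fixed and satisfy (5). The responses are arbitrary. All expectations are over the pass, which starts from $z_n\sim\mathsf N(\theta_0,I)$ for an arbitrary $\theta_0$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

Fix $m\le n$, a probability vector $(\alpha_0,\dots,\alpha_m)$ and a measurable $\varphi:\mathbb R^d\to[-1,1]$. Define

$$\vartheta=\sum_{i\le m}\alpha_iz_i+K^{-1/2}\xi,\qquad g_t(z)=\mathbb E[\varphi(\vartheta)\mid z_t=z]\quad(m\le t\le n).$$

Our aim is to show that $\nabla g_n$ is small. The difficulty is that $Y_t$ can have atoms, so two nearby copies of the pass can separate by a whole jump. We first show that the gradient varies little over the length of a jump. Its recursion is then nearly linear.

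**Lemma 6.** We have $\frac1{2\kappa}\le\operatorname{Var}(Y_t\mid z_t)\le2$. Moreover, $\bar Y_t=Y_t-\mathbb E[Y_t\mid z_t]$ satisfies $\mathbb E[e^{u\bar Y_t}\mid z_t]\le e^{u^2}$ for all real $u$.

*Proof.* Put $\epsilon=\|x_t\|^2\le c_0/\kappa$. Given $r\in\mathbb R$, solve $r'+\epsilon A'(r')=r$, and let $U=y-A'(r')$. The law proportional to $e^{ry-\epsilon y^2/2}\nu(dy)$ is $P_{r'}$ reweighted by $e^{-\epsilon U^2/2}$.

Since $A''\le1$, the variable $U$ is $1$-sub-Gaussian under $P_{r'}$. The weight therefore changes its moments of orders $0,1,2$ by at most $C\epsilon$. So the new variance is within $C\epsilon$ of $A''(r')$, which proves the first claim.

The upper bound holds for every $r$. Hence the log-moment generating function of $Y_t$ has second derivative at most $2$ everywhere, which proves the second claim. ∎

**Lemma 7 (Translation).** There is $c>0$ such that the following hold for all $w\neq0$ and $m\le t\le n$.

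1. The function $g_t$ is smooth. For every $z$, the map $u\mapsto g_t(z+uw)$ extends analytically to the disc $|u|\le cJ(w)^{-1/2}$, where its modulus is at most $2$. In particular, $\|\nabla g_t\|^2\le C(K+n)$.
2. For measurable $F:\mathbb R^d\to[0,1]$ and real $|u|\le c(KJ(w))^{-1/2}$,
$$\mathbb EF(z_t+uw)\le2\,\mathbb EF(z_t)+e^{-2K}.$$

*Proof.* Write $w_i=\langle x_i,w\rangle$ and $\psi_i(u)=\mathbb E[e^{u\bar Y_i}\mid z_i]$. By Lemma 6, $\psi_i$ is entire and $|\psi_i(u)-1|\le C|u|^2$ for complex $|u|\le1$. Also $\psi_i\ge1$ on the real line.

*Part 1.* Move the starting point from $z$ to $z+uw$ while holding $Y_t,\dots,Y_1$ fixed. This translates every subsequent state by $uw$. The likelihood ratio of $(Y_t,\dots,Y_1,\vartheta)$ between the two starting points is therefore

$$L(u)=e^{u\sqrt K\langle w,\xi\rangle-u^2K\|w\|^2/2}\prod_{i\le t}\frac{e^{uw_i\bar Y_i}}{\psi_i(uw_i)},$$

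and $g_t(z+uw)=\mathbb E[\varphi(\vartheta)L(u)\mid z_t=z]$.

On the stated disc $|uw_i|\le c$, so $L$ is analytic there and

$$|L(u)|\le e^{\operatorname{Re}(u)Z+C|u|^2J(w)},\qquad Z=\sqrt K\langle w,\xi\rangle+\sum_{i\le t}w_i\bar Y_i .$$

Successive conditioning gives $\mathbb E[e^{uZ}\mid z_t=z]\le e^{u^2J(w)}$ for real $u$. Dominated convergence now gives the analytic extension, with modulus at most $e^{Cc^2}\le2$. The same formula, with $uw$ replaced by a small complex vector, shows that $g_t$ is smooth. The gradient bound follows from Cauchy's estimate and $J(w)\le(K+n)\|w\|^2$.

*Part 2.* The law of $(z_n+uw,Y_n,\dots,Y_{t+1})$ has density

$$L'=e^{u\langle w,z_n-\theta_0\rangle-u^2\|w\|^2/2}\prod_{i>t}\frac{e^{-uw_i\bar Y_i}}{\psi_i(-uw_i)}$$

with respect to the law of $(z_n,Y_n,\dots,Y_{t+1})$. Since $\psi_i\ge1$, successive conditioning gives $\mathbb E(L')^q\le e^{q^2u^2J(w)}$ for $q\ge1$. Consequently

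$$\mathbb EF(z_t+uw)=\mathbb E[F(z_t)L']\le2\,\mathbb EF(z_t)+2^{1-q}e^{q^2u^2J(w)}.$$

With $q=4K+1$, the last term is at most $2^{-4K}e^{25c^2K}\le e^{-2K}$. ∎

Let $G_t=\nabla g_t(z_t)$. For $t>m$, define

$$\bar G_t=\mathbb E[G_{t-1}\mid z_t],\qquad \beta_t=\langle x_t,\bar G_t\rangle,\qquad \sigma_t^2=\operatorname{Var}(Y_t\mid z_t).$$

**Lemma 8 (Gradient recursion).** For $t>m$, we have $|\beta_t|\le1$ and

$$G_t=\bar G_t-(\sigma_t^2\beta_t-\eta_t)\,x_t,\qquad \|\eta_t\|_2\le\frac{\|\beta_t\|_2}{8\kappa}+Ce^{-K}.\tag{8}$$

*Proof.* The case $x_t=0$ is trivial. Otherwise consider the random function

$$h(u)=\langle x_t,\nabla g_{t-1}(z_{t-1}+ux_t)\rangle ,$$

and let $\omega$ be its oscillation on $[-6\sqrt K,6\sqrt K]$.

*Step 1: the oscillation is small.* With $c$ as in Lemma 7, put

$$\ell=c(KJ_0)^{-1/2}=c\,\kappa K^{5/2}/\sqrt{c_0}.$$

The disc in Lemma 7(1) has radius at least $\ell\sqrt K\ge8\ell$. For small $c_0$ we have $\ell\ge12\sqrt K$. Cauchy's estimate then gives $|h|\le1$ on the disc $|u|\le4\ell$. Since the center is arbitrary, $|h|\le1$ on the real line as well, and so $|\beta_t|\le1$.

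Let $Q$ be the Taylor polynomial of $h$ of degree $K$. Then $|h-Q|\le4^{-K}$ on $[-\ell,\ell]$. We use two classical inequalities for polynomials of degree $K$:

$$\max_{|u|\le\ell/2}|Q'(u)|\le\frac{2K}\ell\max_{|u|\le\ell}|Q(u)|,\qquad \max_{|u|\le\ell}Q(u)^2\le\frac{(K+1)^2}{2\ell}\int_{-\ell}^{\ell}Q^2 .$$

The first is Bernstein's inequality. The second follows by expanding $Q$ in Legendre polynomials. Together they give

$$\omega\le\frac{CK^{5/2}}\ell\Big(\frac1{2\ell}\int_{-\ell}^\ell h^2\Big)^{1/2}+Ce^{-K}.$$

Apply Lemma 7(2) at time $t-1$ with $F=\langle x_t,\nabla g_{t-1}\rangle^2$. It gives $\mathbb Eh(u)^2\le2\,\mathbb Eh(0)^2+e^{-2K}$ for $|u|\le\ell$. Therefore

$$\|\omega\|_2\le\frac{C\sqrt{c_0}}\kappa\|h(0)\|_2+Ce^{-K}.\tag{9}$$

*Step 2: replacing $h(0)$ by $\beta_t$.* Given $z_t$, let $Y',Y''$ be independent copies of $Y_t$. Put $\Delta=Y_t-Y'$ and $\Delta'=Y_t-Y''$. By Lemma 6, each difference has conditional fourth moment at most $C$. Each exceeds $6\sqrt K$ in absolute value with conditional probability at most $2e^{-4K}$.

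Since $z_{t-1}+\Delta'x_t=s_t-Y''x_t$, we have

$$\beta_t=\mathbb E[h(\Delta')\mid z_t,Y_t,Y'].\tag{10}$$

Hence $\|h(0)-\beta_t\|_2\le\|\omega\|_2+Ce^{-K}$. Substitute this into (9) and absorb the resulting multiple of $\|\omega\|_2$. For small $c_0$, this yields

$$\|\omega\|_2\le\frac{C\sqrt{c_0}}\kappa\|\beta_t\|_2+Ce^{-K}.\tag{11}$$

*Step 3: differentiating one step.* By the Markov property, $g_t(z)=\mathbb E[g_{t-1}(s_t-Y_tx_t)\mid z_t=z]$. Both the integrand and the law of $Y_t$ depend on $z$. Differentiating gives

$$G_t=\bar G_t+x_t\operatorname{Cov}\big(Y_t,\,g_{t-1}(s_t-Y_tx_t)\mid z_t\big).$$

Written with the copy $Y'$, the covariance equals

$$-\frac12\,\mathbb E\Big[\Delta^2\int_0^1h(u\Delta)\,du\ \Big|\ z_t\Big].$$

Also $\sigma_t^2=\frac12\mathbb E[\Delta^2\mid z_t]$. By (10), the identity in (8) holds with

$$\eta_t=\frac12\,\mathbb E\Big[\Delta^2\int_0^1\big(h(\Delta')-h(u\Delta)\big)\,du\ \Big|\ z_t\Big].$$

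The difference inside the integral is at most $\omega$ in absolute value when $|\Delta|,|\Delta'|\le6\sqrt K$. It is at most $2$ always. Cauchy–Schwarz gives $\|\eta_t\|_2\le C\|\omega\|_2+Ce^{-K}$. Now use (11) and take $c_0$ small. ∎

Call an interval $(p,q]$ *contracting* if

$$\big\|(I-x_qx_q^{\mathsf T})\cdots(I-x_{p+1}x_{p+1}^{\mathsf T})\big\|\le1/2.$$

**Lemma 9 (Forgetting).** If $(m,n]$ contains $j$ disjoint contracting intervals, then

$$\mathbb E\|\nabla g_n(z_n)\|^2\le e^{-j/(18\kappa)}\sup_z\|\nabla g_m(z)\|^2+Cne^{-K}.$$

*Proof.* Let $\mathcal E_t=\mathbb E\|G_t\|^2$. By Jensen's inequality, $\mathbb E\|\bar G_t\|^2\le\mathcal E_{t-1}$. Expanding the square in (8) and using Lemma 6,

$$\mathcal E_t\le\mathcal E_{t-1}-\frac{\|\beta_t\|_2^2}{\kappa}+2\|\beta_t\|_2\|\eta_t\|_2+\|x_t\|^2\big(2\|\beta_t\|_2+\|\eta_t\|_2\big)^2 .$$

Since $\|x_t\|^2\le c_0/\kappa$ and $|\beta_t|\le1$, the bound on $\eta_t$ gives

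$$\mathcal E_t\le\mathcal E_{t-1}-\frac{\|\beta_t\|_2^2}{2\kappa}+Ce^{-K}.\tag{12}$$

It remains to show that each contracting interval $(p,q]$ removes a fixed fraction of $\mathcal E_p$. Rewrite (8) as

$$G_t=(I-x_tx_t^{\mathsf T})\bar G_t+f_tx_t,\qquad f_t=(1-\sigma_t^2)\beta_t+\eta_t .$$

Here $\|f_t\|_2^2\le2\|\beta_t\|_2^2+Ce^{-K}$. For $p\le t\le q$, split $G_t=U_t+V_t$, where

$$U_t=(I-x_tx_t^{\mathsf T})\cdots(I-x_{p+1}x_{p+1}^{\mathsf T})\,\mathbb E[G_p\mid z_t].$$

Then $\mathbb E\|U_q\|^2\le\mathcal E_p/4$ and $V_p=0$.

Put $\bar V_t=\mathbb E[V_{t-1}\mid z_t]$ and $k_t=\langle x_t,\bar V_t\rangle$. The Markov property gives $V_t=\bar V_t+(f_t-k_t)x_t$. As $\|x_t\|\le1$,

$$\|V_t\|^2\le\|\bar V_t\|^2+2k_t(f_t-k_t)+(f_t-k_t)^2\le\|\bar V_t\|^2+f_t^2 .\tag{13}$$

So $\mathbb E\|V_q\|^2\le\sum_{p<t\le q}\|f_t\|_2^2$. Combining this with (12), summed over the interval,

$$\mathcal E_q\le2\,\mathbb E\|U_q\|^2+2\,\mathbb E\|V_q\|^2\le\tfrac12\mathcal E_p+8\kappa(\mathcal E_p-\mathcal E_q)+C\kappa(q-p)e^{-K}.$$

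Rearranging gives

$$\mathcal E_q\le\Big(1-\frac1{18\kappa}\Big)\mathcal E_p+C(q-p)e^{-K}.$$

Apply this on each contracting interval and use (12) elsewhere. ∎

### A.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Condition on a data set with regular design. Both outputs of Algorithm 1 have the form $\vartheta$ of Section A.2, with $m=0$ for $\hat\theta$ and $m=T_N$ for $\bar\theta$. In either case, $(m,n]$ contains $N\ge18\kappa K$ disjoint contracting intervals.

Let $\varphi$ be the indicator of a Borel set. Let $H(\theta_0)=\mathbb Eg_n(z_n)$, where $z_n\sim\mathsf N(\theta_0,I)$. Lemmas 7 and 9 give, for every $\theta_0$,

$$\|\nabla H(\theta_0)\|^2\le\mathbb E\|\nabla g_n(z_n)\|^2\le C(K+n)e^{-K}.$$

By (3), it follows that $|H(0)-H(\theta)|\le\delta$.

Now average over the data. Each output is within total variation $\delta+\delta_0$ of the corresponding output of the oracle pass. By Lemma 1, the oracle version of $\hat\theta$ has law $\mathsf N(\theta,(1+1/K)I)$. ∎

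**Proof of Theorem 3.** By the preceding proof, it suffices to study the oracle pass. Fix a unit vector $v$ and put $W_j=\langle v,z_{T_j\wedge n}-\theta\rangle$. Each $W_j$ is standard Gaussian by Lemma 1. The oracle version of $\bar\theta$ therefore has mean $\theta$.

Take $i<j\le N$, and write $p=T_i\wedge n$ and $q=T_j\wedge n$. Let $\mathcal A\in\mathcal F_q$ be the event that $T_j\le n$ and the first $q$ covariates satisfy (5). Then $\mathbb P(\mathcal A^c)\le\delta_0$. Since $W_j$ is independent of $\mathcal F_q$, Cauchy–Schwarz gives

$$|\mathbb E[W_iW_j\mathbf 1_{\mathcal A^c}]|\le\sqrt{\delta_0}.$$

Define $\varphi$ by letting $K\varphi(z)$ be the truncation of $\langle v,z-\theta\rangle$ to $[-K,K]$. Let $\vartheta=z_p+K^{-1/2}\xi$. The Gaussian variable $\langle v,\vartheta-\theta\rangle$ differs from $K\varphi(\vartheta)$ by at most $Ce^{-K}$ in $L^2$. Since $\xi$ is centered and independent of everything else,

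$$\big|\mathbb E[W_iW_j\mathbf 1_{\mathcal A}]-K\,\mathbb E[\varphi(\vartheta)W_j\mathbf 1_{\mathcal A}]\big|\le Ce^{-K}.$$

Condition on $\mathcal F_q$, on the event $\mathcal A$. By Lemma 1, the remaining steps form a pass on fixed data started from $\mathsf N(\theta,I)$. Apply Lemma 9 with $(m,n)$ replaced by $(p,q)$, noting that $\|\nabla g_p\|\le1/K$. Gaussian integration by parts gives

$$K\big|\mathbb E[\varphi(\vartheta)W_j\mid\mathcal F_q]\big|=K\big|\mathbb E[\langle v,\nabla g_q(z_q)\rangle\mid\mathcal F_q]\big|\le e^{-(j-i)/(36\kappa)}+CK\sqrt n\,e^{-K/2}.$$

Sum over $i,j$ and add the variance of the final noise:

$$\operatorname{Var}\langle v,\bar\theta\rangle\le\frac{C\kappa}N+CK\sqrt n\,e^{-K/2}+\sqrt{\delta_0}+\frac1K\le\frac CK+\sqrt{\delta_0}.$$

Undoing the rescaling proves the theorem. ∎

### A.4 Proof of Proposition 4

We return to the original scale. Screening preserves the model, because each decision is $\mathcal G_t$-measurable. A zero covariate makes (2) the identity, so the response of a discarded point may be regarded as a fresh draw from $P_0$.

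We use two trace inequalities [Bhatia, 1997, Chapter IX].

- *Lieb–Thirring:* $\operatorname{Tr}(PWP)^K\le\operatorname{Tr}(W^KP^{2K})$ for positive semidefinite $P,W$.
- *Golden–Thompson:* $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ for symmetric $X,Y$.

Under (E1), regard every point as kept. With $\rho_t$ as in (6), define the *progress* in round $t$ by

$$\pi_t=\frac b\lambda\langle x_t,\rho_tx_t\rangle\,\mathbf 1\{x_t\text{ is kept}\}.$$

By (7), $\pi_t\le bR^2/\lambda\le1/(2K)$.

*Each block uses progress at most 3.* For a kept point, let $P=I-(b/\lambda)x_tx_t^{\mathsf T}$. Since $2Kb\|x_t\|^2/\lambda\le1$, we have $P^{2K}\preceq I-K(b/\lambda)x_tx_t^{\mathsf T}$. By Lieb–Thirring, replacing $M$ by $PM$ multiplies $\operatorname{Tr}(MM^{\mathsf T})^K$ by at most $e^{-K\pi_t}$.

At the start of a block this trace equals $d\le e^K$. After progress $\pi$ within the block, we therefore have $\|M\|^2\le e^{1-\pi}$. The block ends by the time $\pi\ge2.4$. Allowing for the last step, its progress is at most $3$.

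*Enough blocks are completed.* For this step, continue screening after $T_{2N}$. This does not affect the event $\{T_{2N}>n\}$. Under (E2), the screening rule gives

$$\pi_t\ge\frac b\lambda\mathbf 1_{E_t}\Big(\langle x_t,\rho_tx_t\rangle-\frac1{2\chi}\langle x_t,\rho_t'x_t\rangle\Big).$$

Both $\rho_t$ and $\rho_t'$ are $\mathcal F_{t-1}$-measurable and positive semidefinite, with unit trace. So under either condition,

$$\mu_t:=\mathbb E[\pi_t\mid\mathcal F_{t-1}]\ge\frac{b\gamma_t}{2\lambda},\qquad\sum_t\mu_t\ge250\kappa K .$$

As $0\le\pi_t\le1$, the process $\exp\sum_{i\le t}(\mu_i/2-\pi_i)$ is a supermartingale. If $T_{2N}>n$, the total progress is at most $6N\le114\kappa K$. Markov's inequality gives

$$\mathbb P(T_{2N}>n)\le e^{114\kappa K-125\kappa K}\le e^{-K}.$$

*The Gram matrix is bounded.* Under (E1) this is assumed. Under (E2), use $e^{xx^{\mathsf T}/R^2}\preceq I+2xx^{\mathsf T}/R^2$ and Golden–Thompson. Keeping $x_t$ increases $R^2\log\operatorname{Tr}e^{S/R^2}$ by at most

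$$2\langle x_t,\rho_t'x_t\rangle\le4\chi(\lambda/b)\pi_t .$$

The kept points lie in at most $2N$ blocks. Hence the final Gram matrix satisfies

$$\|S\|\le R^2\log d+456\,\chi\kappa K\lambda/b\le2\chi\Gamma .$$

Finally, $b/\lambda=500\kappa K/\Gamma$. In both cases the left side of (5) is at most $C\chi\kappa^2K^2R^2/\Gamma$, so (5) follows from (7). ∎

### A.5 Proof of Corollary 5

Let $\mathrm{sig}(u)=1/(1+e^{-u})$ and $u(r)=\tau(r^2-B^2)/2-K$. The log-partition function of $\nu_1$ is $A_1(r)=\log(1+e^{u(r)})$, and

$$A_1''(r)=\tau\,\mathrm{sig}(u)+\tau^2r^2\,\mathrm{sig}'(u).$$

We have $1\le\tau\le2K$ and $\tau B\le K$. For $|r|\ge B+1$, we have $u\ge0$, and so $A_1''(r)\ge1/2$. For all $r$,

$$\tau^2r^2=\tau^2B^2+2\tau(u+K)\le5K^2+4K|u|.$$

Since $\mathrm{sig}'(u)\le\min(1/4,e^{-|u|})$, this gives $A_1''\le2K^2$.

Responses in $[0,1]$ have $0\le A''\le1/4$. The log-partition function of $\nu*\nu_1$ is $A+A_1$, which therefore satisfies Assumption 1 with the stated $a$ and $b$.

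On an enlarged probability space, use fresh randomness to draw $\zeta_t$ from the family with base measure $\nu_1$ and natural parameter $\langle x_t,\theta\rangle$. Add this randomness to $\mathcal F_t$ and to all later $\sigma$-fields. The policy does not see it, so the exploration conditions are unchanged. The responses $y_t+\zeta_t$ follow model (1) with base measure $\nu*\nu_1$.

Theorems 2 and 3 and Proposition 4 apply to these responses, with $\kappa=3K^2/a$ and $\delta_0\le e^{-K}$. Whenever $|\langle x_t,\theta\rangle|\le B$, the conditional probability that $\zeta_t\ne0$ is at most $e^{-K}$. The modified and observed data thus coincide except with probability $ne^{-K}$.

The total error is at most $\delta+(n+1)e^{-K}\le3\delta$. Substituting $\lambda=a\Gamma/(500K)$ gives the two covariances. ∎
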